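# The Spatial Contact Formation Process at Finite Migration Speed: A Cycle ERGM and Its Critical Mean Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contact formation process, individuals move among small settings and form ties only when they meet. When movement becomes infinitely fast, the process yields the sparse Bernoulli reference model for exponential family random graph models (ERGMs). Here we treat finite speed. Individuals follow nearest-neighbor random walks in a large linear or rectangular habitat, mean degree is bounded, and the habitat mixes at a fixed multiple $\lambda$ of the tie loss rate. We prove that there is a sharp transition. Below a critical mean degree, the equilibrium network converges in total variation to an explicit ERGM with cycle terms, whose parameters do not depend on network size. Above it, the equilibrium is asymptotically singular to every ERGM built from local statistics, subject to mild bounds on their radius and magnitude. If $\lambda\ge4$ and the habitat is linear or has aspect ratio at least $2\pi$, the critical mean degree converges to $z^4/(64\lambda^2)$, where $z$ is the first positive zero of the Bessel function $J_{2\lambda-1}$. In the other cases we give upper and lower bounds, both of order $\lambda^2$ for large $\lambda$.

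## 1 Introduction

Network models are usually fitted to a single cross-section, although the ties in it were produced by processes that the analyst never sees. It is therefore important to know which hidden processes can be absorbed into an ERGM, and with what terms. Butts (2019) gave a basic example. In his *contact formation process*, vertices migrate among foci and can become tied only while they share one. In the limit of fast migration, the equilibrium is the sparse reference model of Krivitsky, Handcock and Morris (2011). He also sketched a spatial version, in which the foci are voxels and positions are randomized much faster than ties change.

His simulations show that slower migration produces extra triangles, which he notes would need to be modeled explicitly. This leaves two questions. Which terms represent the effect of a finite migration speed? And is there always a set of local terms that does? We answer both for the spatial process on a line and in a rectangle. Up to a critical mean degree, cycle terms with explicit coefficients capture the entire equilibrium distribution. Beyond that point no local terms do so, even though the neighborhood of a typical vertex still looks like that of a Bernoulli graph.

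This section continues with background and related work. Section 2 defines the process and states the theorem, which Section 3 proves. Section 4 considers time scales and other geometries, and Section 5 concludes.

### 1.1 Background on ERGMs

An ERGM gives a graph $g$ on $N$ vertices probability proportional to $h(g)\exp(\theta^Tt(g))$, where $t$ is a vector of statistics and $h$ is a reference measure. The Krivitsky reference measure is $h(g)=N^{-t_e(g)}$, where $t_e$ counts edges. With the single term $t_e\log\bar d$, it gives a Bernoulli graph whose mean degree is asymptotic to $\bar d$.

Let $\mathcal N_v(g)$ be the subgraph induced by the vertices within distance $\rho$ of $v$, rooted at $v$. We call an ERGM *local* if it has the form

$$\Pr(G=g)\propto N^{-t_e(g)}\exp\Big(\sum_v f\big(\mathcal N_v(g)\big)\Big),\qquad |f(\mathcal N)|\le N^{1/3}|\mathcal N|^{\rho},\quad 1\le\rho\le(\log N)^{1/3}. \tag{1}$$

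Here $|\mathcal N|$ counts vertices, $f$ is invariant under isomorphism, and both $f$ and $\rho$ may depend on $N$. For large $N$ this class contains the usual models with star, degree, triangle, connected subgraph and shared partner terms. It also allows offsets of order $\log N$, so it includes such models under the counting measure.

### 1.2 Related Results on Latent Structure

Later work on the contact formation process adds reciprocity (Butts 2020) and places it among graph processes with known ERGM equilibria (Butts 2022). Both papers use the fast migration limit. Hartle, Papadopoulos and Krioukov (2021) study related networks with moving hidden variables.

The closest mathematical results concern sparse block models. There, short cycles determine the likelihood ratio against a Bernoulli graph below a detection threshold (Mossel, Neeman and Sly 2015; Banks et al. 2016; Coja-Oghlan et al. 2018). Mossel, Sly and Sohn (2024) proved this up to the weak recovery threshold for general models with finitely many labels. That threshold is defined implicitly. It is at most the Kesten–Stigum bound, and it can be strictly smaller.

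The form of our cycle model follows this literature, as does the idea of first showing that posterior samples are nearly uncorrelated. Those theorems do not apply here, however. Our latent variable is an entire trajectory. The connection kernel has infinite rank, changes with the habitat, and in the plane has a diverging second moment. We also locate the threshold, and above it we exclude every model (1).

We use Talagrand's (2011) form of the cavity method. Adding up relative entropy one vertex at a time is familiar from work on geometric graphs, including Mao, Wu and Xu (2026) and Huang and Li (2026).

## 2 A Reference Model for Migration at Finite Speed

### 2.1 The Spatial Process

The habitat is an $M_1\times M_2$ grid of voxels, with $M_1\ge M_2$ and $M=M_1M_2\to\infty$. It is either *linear*, with $M_2=1$ and $a=\infty$, or *planar*, with $M_1/M_2\to a\in[1,\infty)$.

Each of $N$ vertices independently jumps to each adjacent voxel at rate $r_m$. A non-adjacent pair in a common voxel forms a tie at a fixed rate $r_f>0$. Each tie dissolves at rate $r_\ell$, and we choose the time unit so that $r_\ell=1$. We hold fixed the spectral gap of the walk,

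$$\lambda=2r_m\big(1-\cos(\pi/M_1)\big)>0 .$$

Thus the habitat mixes in about $1/\lambda$ tie lifetimes. We observe the graph at one time in equilibrium. Its mean degree is asymptotic to $\bar d=r_fN/M$.

The limiting nonzero relaxation rates of the walk are $\lambda_\xi=\lambda(\xi_1^2+a^2\xi_2^2)$, for pairs $\xi\ne0$ of nonnegative integers. In the linear case only $\xi_2=0$ occurs, and $\lambda_\xi=\lambda\xi_1^2$.

### 2.2 The Cycle Model and the Critical Mean Degree

For $x>0$, define a positive definite operator on $L^2([0,\infty),e^{-t}dt)$ by

$$(T_xy)(t)=\int_0^\infty e^{-x|t-s|}y(s)e^{-s}\,ds .$$

Its norm is

$$\kappa(x)=8x/z_{2x-1}^2,$$

where $z_\nu$ is the first positive zero of $J_\nu$. Indeed, $T_xy=ky$ amounts to $y''=(x^2-2xe^{-t}/k)y$ with $y'(0)=xy(0)$ and $y$ bounded. The bounded solution is $J_{2x}(\sqrt{8x/k}\,e^{-t/2})$, and the boundary condition becomes $J_{2x-1}(\sqrt{8x/k})=0$.

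The function $\kappa(x)$ is decreasing. After rescaling time, $x\kappa(x)$ is the norm of the kernel $e^{-|s-t|-(s+t)/(2x)}$ on $L^2[0,\infty)$, so it increases to $2$. We write

$$\kappa=\kappa(\lambda),\qquad \sigma=\max\Big\{\kappa,\ \frac1\lambda,\ \frac{2\pi\coth(\pi a)}{a\lambda}\Big\},$$

with the last entry omitted in the linear case.

Let $s_1,\dots,s_j$ be independent standard exponential variables, and put $s_{j+1}=s_1$. For $j\ge3$ set

$$\delta_j=\sum_{\xi\ne0}\operatorname{tr}T_{\lambda_\xi}^{\,j}=\sum_{\xi\ne0}\mathbf E\exp\Big(-\lambda_\xi\sum_{i=1}^j|s_i-s_{i+1}|\Big),\qquad \theta_j=\log(1+\delta_j).$$

Since $\operatorname{tr}T_x^3=1/((1+x)(1+2x))$, the series $\delta_3$ converges, and $0<\delta_j\le\kappa^{j-3}\delta_3$.

Let $t_j(g)$ count the $j$-cycles of $g$ that share no edge with another cycle of length at most $j$. With $R=\lceil\log\log N\rceil$, the *cycle reference model* is

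$$\mathsf C_N(g)\propto N^{-t_e(g)}\exp\Big(t_e(g)\log\bar d+\sum_{j=3}^R\theta_jt_j(g)\Big). \tag{2}$$

For large $N$ it is a local ERGM.

**Theorem.** *Fix $\lambda$, $r_f$ and $a$ as in Section 2.1. There is a sequence $d_c=d_c(M)$ with the following properties.*

*(a) Its limit points satisfy*

$$\frac1{\kappa\sigma}\le\liminf d_c\le\limsup d_c\le\frac1{\kappa^2}.$$

*In (b) and (c), let $N=N(M)$ be such that $\bar d\to d\in(0,\infty)$.*

*(b) If $\limsup(\bar d-d_c)<0$, the total variation distance between the equilibrium graph distribution and $\mathsf C_N$ tends to $0$.*

*(c) If $\bar d\ge d_c$ for all large $M$, the total variation distance between the equilibrium graph distribution and any sequence of local ERGMs (1) tends to $1$.*

The bounds in (a) coincide when $\sigma=\kappa$. Since $z_7=11.086\ldots$, we have $\lambda\kappa>1.04$ for $\lambda\ge4$. This gives an exact critical value.

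**Corollary.** *If $\lambda\ge4$ and the habitat is linear or has $a\ge2\pi$, then*

$$d_c\longrightarrow\frac{z_{2\lambda-1}^4}{64\lambda^2}.$$

*The same limit holds for each $a\ge3.15$ when $\lambda$ is large enough.*

The limit is about $14.75$ at $\lambda=4$ and $54.8$ at $\lambda=10$, and it is asymptotic to $\lambda^2/4$. For every shape and every $\lambda$, the lower bound in (a) is at least $\lambda^2/13$.

## 3 Asymptotic Development

We first represent the equilibrium as a graph with latent trajectories, and define $d_c$ through its relative entropy from the Bernoulli model. Part (c) then follows from concentration. For (b), we show that the trajectories cannot be estimated below $d_c$, and use this to compute the effect of adding a vertex. Finally we bound $d_c$ from below.

Throughout, the number $n$ of vertices is $O(M)$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\exp(-M^c))$. We put

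$$q=r_f/M,\qquad p=q/(1+q),\qquad B=\log^4M .$$

Let $\mathsf Q_n$ be the Bernoulli graph with edge probability $p$. Then $\mathsf Q_N$ is exactly model (2) without its cycle terms.

### 3.1 A Kernel on Trajectories

Let $\omega(t)$ be the position of a vertex $t$ time units before observation. By reversibility, $\omega$ is a stationary copy of the walk. We write $d\omega$ for its law, $\Omega$ for its generator, and $\pi(\cdot)$ for the average over voxels.

The orthonormal eigenfunctions $\phi_\xi$ of $\Omega$ are products of discrete cosines, with $|\phi_\xi|\le2$. The corresponding rates satisfy $\lambda_\xi^M\ge c|\xi|^2$ and $\lambda^M_\xi\to\lambda_\xi$. Hence

$$M e^{t\Omega}(x,y)\le\min\{M,\ C(1+1/t)\}. \tag{3}$$

Define

$$w_0(\omega,\omega')=M\int_0^\infty e^{-t}\mathbf 1\{\omega(t)=\omega'(t)\}\,dt,\qquad K_0=w_0-1 .$$

We identify kernels with operators on $L^2(d\omega)$. Expanding the indicator in the $\phi_\xi$ and using Parseval's identity gives

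$$K_0=\sum_\alpha\kappa_\alpha\, e_\alpha\otimes e_\alpha,\qquad e_\alpha(\omega)=\kappa_\alpha^{-1/2}\int_0^\infty e^{-t}y_\alpha(t)\phi_\xi(\omega(t))\,dt. \tag{4}$$

The index $\alpha$ specifies a mode $\xi\ne0$ and a member $y_\alpha$ of an orthonormal eigenbasis of $T_{\lambda^M_\xi}$, with eigenvalue $\kappa_\alpha$. The $e_\alpha$ are orthonormal, and $|e_\alpha|\le2\kappa_\alpha^{-1/2}$.

**Lemma 1.** *There is a symmetric kernel $w$ with $M^{-10}/2\le w\le B$ and $\int w(\omega,\omega')\,d\omega'=1$ that has the following properties.*

*(i) The kernel $K=w-1$ satisfies $\|K-K_0\|_{\rm HS}\le M^{-9}$, $\|K\|\to\kappa$ and $\operatorname{tr}|K|^3=O(1)$. Moreover $\delta_j^M:=\operatorname{tr}K^j\to\delta_j$ for $j\ge3$.*

*(ii) For independent trajectories, $q\sum_{i=1}^n|w-w_0|(\omega_0,\omega_i)\le M^{-1/4}$ w.o.p.*

*(iii) Let $\mathsf P_n$ be the law of the graph $G_n$ whose vertices have independent trajectories and whose edges are conditionally independent with probabilities $p\,w(\omega_i,\omega_j)$. The equilibrium graph distribution is within $o(1)$ of $\mathsf P_N$ in total variation.*

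*Proof.* Let $I_t=\mathbf 1\{\omega(t)=\omega'(t)\}$ and $\Lambda=M\int_0^{\log^2M}I_t\,dt$. Fix $\omega$. By (3), the expected remaining part of $\Lambda$, from any time and any position of $\omega'$, is at most $A=C\log^2M$. The Markov property then bounds the $k$th moment of $\Lambda$ by $k!A^k$ (Khas'minskii's lemma). Thus

$$\Pr(\Lambda>x\mid\omega)\le2e^{-x/(2A)},\qquad\text{while}\qquad w_0\le\Lambda+1 .$$

In particular $\Pr(w_0>B\mid\omega)\le2e^{-c\log^2M}$, and $\|K_0(\omega,\cdot)\|_2\le B$.

Put $w_1=(1-M^{-10})\min(w_0,B)$ and $u(\omega)=1-\int w_1(\omega,\omega')\,d\omega'$. Then $M^{-10}\le u\le2M^{-10}$. Define

$$w=w_1+\frac{u\otimes u}{\int u}.$$

The bounds on $w$, its row integrals and the Hilbert–Schmidt estimate follow. The rest of (i) follows from (4) by dominated convergence.

For (ii), w.o.p. every $w_0(\omega_0,\omega_i)$ is at most $M^{1/8}$, and at most $M^{1/2}$ of these values exceed $B$. The other terms are $O(BM^{-10})$.

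For (iii), a tie is present exactly when the most recent event for its pair was a formation event (Butts 2019). Given the trajectories, ties are therefore independent with probabilities

$$W=\int_0^\infty r_fI_t\exp\Big(-t-r_f\int_0^tI_s\,ds\Big)dt .$$

With probability $1-o(1)$, all pairs have $\Lambda\le B/2$. On that event $W-pw=O(pwB/M+pM^{-10})$. The conditional relative entropy between the two graphs is then at most

$$\sum_{i<j}\frac{(W-pw)^2}{pw(1-pw)}=O(B^3/M).$$

Pinsker's inequality completes the proof. ∎

We work with $\mathsf P_n$ from now on. Each degree is exactly Binomial$(n-1,p)$. For $\Delta\ge\log^2M$, the maximum degree thus exceeds $\Delta$ with probability at most $e^{-\Delta}$.

**Lemma 2.** *Let $\Delta\ge\log^2M$ and $|\Phi|\le e^{\Delta/2}$. Suppose that $|\Phi(g)-\Phi(g')|\le As$ whenever $g$ and $g'$ have maximum degree at most $\Delta$ and differ only on pairs meeting a set of $s$ vertices. Then*

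$$\mathsf P_n\big(|\Phi-\mathbf E\Phi|>Ax\sqrt n+1\big)\le2e^{-2x^2}+e^{-\Delta}.$$

*Proof.* Generate $G_n$ from $n$ independent coordinates. The $i$th consists of $\omega_i$ and uniform variables for the pairs $\{i,j\}$ with $j<i$. Where the maximum degree is at most $\Delta$, the function $\Phi$ is $A$-Lipschitz in Hamming distance. Extend it to an $A$-Lipschitz function bounded by $e^{\Delta/2}$, and apply McDiarmid's bounded differences inequality. The extension changes the mean by at most $2e^{-\Delta/2}$. ∎

Let $L_n=d\mathsf P_n/d\mathsf Q_n$, and let $D_n=\mathbf E_{\mathsf P_n}\log L_n$. Changing one edge changes $\log L_n$ by $O(\log M)$. Lemma 2 with $\Delta=x=M^{1/20}$ therefore gives

$$|\log L_n-D_n|\le M^{2/3}\quad\text{w.o.p. under }\mathsf P_n. \tag{5}$$

Both families of graphs are consistent under vertex deletion, so $D_n$ is nondecreasing. With $\gamma=1/300$, we define

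$$N_c=\min\{n:D_n>M^{1-\gamma}\},\qquad d_c=qN_c .$$

Section 3.4 shows that these are finite for large $M$.

### 3.2 Failure of Local Models

We now prove (c). A model (1) can be written as $\mathsf Q_N(g)e^{H(g)}/\mathbf E_{\mathsf Q}e^H$. Here $H=\sum_vf(\mathcal N_v)$, after the edge term has been absorbed into $f$ at the cost of a constant factor in its bound.

Take $\Delta=\log^2M$. If the maximum degree is at most $\Delta$, then $|\mathcal N_v|\le\Delta^{\rho+1}=M^{o(1)}$ and $|f|\le M^{1/3+o(1)}$. Lemma 2 applies with $A=M^{1/3+o(1)}$. It gives $|H-\mathbf E_{\mathsf P}H|\le M^{9/10}$ with $\mathsf P_N$-probability tending to one.

Next we compare the two means. Consider a labeled rooted tree of depth at most $\rho$, with $s\le\Delta^{\rho+1}$ vertices, of which $i$ have depth less than $\rho$. The product of $w$ over the edges of a tree has mean one. Also, given the trajectories in the tree, an outside vertex avoids all $i$ inner vertices with probability at least $1-ip$. So $\mathcal N_v$ equals this tree with $\mathsf P_N$-probability at least

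$$p^{s-1}(1-pB)^{s^2}(1-ip)^{N-s}.$$

Under $\mathsf Q_N$ the probability is at most $p^{s-1}(1-p)^{i(N-s)}$. The ratio is at least $1-M^{-1+o(1)}$.

Under $\mathsf Q_N$, the neighborhood is such a tree with probability at least $1-C^\rho/M$. The two laws of $\mathcal N_v$ are therefore within $M^{-1+o(1)}$ in total variation. Graphs of maximum degree above $\Delta$ contribute $o(1)$ to either mean of $H$. Hence $|\mathbf E_{\mathsf P}H-\mathbf E_{\mathsf Q}H|\le M^{1/3+o(1)}$.

If $N\ge N_c$, these estimates and (5) show that the event

$$\mathcal A=\big\{\log L_N\ge M^{1-\gamma}/2,\quad H\le\mathbf E_{\mathsf Q}H+2M^{9/10}\big\}$$

has $\mathsf P_N$-probability tending to one. By Jensen's inequality, $\log\mathbf E_{\mathsf Q}e^H\ge\mathbf E_{\mathsf Q}H$. The ERGM thus gives $\mathcal A$ probability at most

$$e^{2M^{9/10}}\mathsf Q_N(\mathcal A)\le\exp\big(2M^{9/10}-M^{1-\gamma}/2\big)\to0 .$$

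This proves (c).

### 3.3 Loss of Information about Trajectories

Fix $\varepsilon>0$. In this subsection and the next, estimates are uniform over $n\le N_c-\varepsilon M$ with $n=O(M)$.

**Lemma 3.** *Let $\psi\in[-1,1]^n$ be computed from $G_n$ and independent randomness. Put $X(\omega)=q\sum_i\psi_iK(\omega,\omega_i)$. For an independent trajectory $\omega_0$, we have $|X(\omega_0)|\le M^{-c}$ w.o.p., uniformly over the rule that produces $\psi$.*

*Proof. Step 1: an $L^2$ bound.* Add $m=\lfloor\varepsilon M/2\rfloor$ vertices. For a new vertex $v$, set $Y_v=\psi_i\psi_j$ if its neighbors among the old vertices are exactly $i$ and $j$. Set $Y_v=0$ if it does not have exactly two such neighbors.

Given $\psi$ and the old trajectories, the $Y_v$ are i.i.d., with mean

$$y=p^2\sum_{i<j}\psi_i\psi_j\int w(\omega,\omega_i)w(\omega,\omega_j)\prod_{l\ne i,j}\big(1-pw(\omega,\omega_l)\big)\,d\omega .$$

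By Hoeffding's inequality and Fubini's theorem, $\|p\sum_lK(\cdot,\omega_l)\|_2\le M^{-1/3}$ w.o.p. We may thus replace the product over $l$ by $e^{-np}$, which gives

$$y=\tfrac12e^{-np}\Big[\big(p\textstyle\sum_i\psi_i\big)^2+\|X\|_2^2\Big]+O(M^{-1/4})\quad\text{w.o.p.}$$

Under $\mathsf Q_{n+m}$, the conditional mean has the same form without $\|X\|_2^2$.

Let $\mathcal A$ be the event that the average of the $Y_v$ exceeds $\frac12e^{-np}[(p\sum_i\psi_i)^2+M^{-\gamma/3}/2]$. Hoeffding's inequality gives $\mathsf Q(\mathcal A)\le\exp(-cM^{1-2\gamma/3})$. Since $n+m<N_c$, (5) gives

$$\mathsf P(\mathcal A)\le e^{2M^{1-\gamma}}\mathsf Q(\mathcal A)+O(e^{-M^c})=O(e^{-M^c}).$$

On the other hand, if $\|X\|_2^2>M^{-\gamma/3}$ and the expansion of $y$ holds, then $\mathcal A$ has conditional probability at least $1/2$. Hence $\|X\|_2\le M^{-\gamma/6}$ w.o.p.

*Step 2: concentration along a trajectory.* By Lemma 1(ii), we may replace $K$ by $K_0$. This changes both $X(\omega_0)$ and $\|X\|_2$ by $O(M^{-1/4})$ w.o.p. We then have

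$$X(\omega)=\int_0^\infty e^{-t}g_t(\omega(t))\,dt,\qquad g_t(x)=r_f\sum_i\psi_i\big(\mathbf 1\{\omega_i(t)=x\}-1/M\big).$$

Put $\tau=M^{-\gamma/20}$. The times at which some voxel holds more than $\tau^{-1/8}$ vertices have $e^{-t}dt$-measure at most $e^{-M^c}$ w.o.p. Setting $g_t=0$ at those times changes $X$ negligibly. Now divide by $C\tau^{-1/8}$. It suffices to show, for deterministic $g$, that

$$|g|\le1,\quad\pi(g_t)=0,\quad\|X\|_2\le\tau^3\quad\Longrightarrow\quad|X(\omega)|\le\tau^{1/4}\ \text{ w.o.p.}$$

Let $v_u(x)=\mathbf E[\int_u^\infty e^{-t}g_t(\omega(t))\,dt\mid\omega(u)=x]$. The martingale of $X$ is

$$X_u=\int_0^ue^{-t}g_t(\omega(t))\,dt+v_u(\omega(u)),$$

and its increments have $L^2$ norm at most $\tau^3$. With $s=\tau^3$, the spectral gap gives

$$(1-e^{-2\lambda s})\|v_{u+s}\|_2^2\le\|v_{u+s}\|_2^2-\|e^{s\Omega}v_{u+s}\|_2^2\le\mathbf E\big[v_{u+s}(\omega(u+s))-v_u(\omega(u))\big]^2\le4\tau^6 .$$

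So $\|v_u\|_2\le C\tau^{3/2}$ for $u\ge\tau^3$. By (3), for all $u\ge0$,

$$\|v_u\|_\infty\le\tau+\|e^{\tau\Omega}v_{u+\tau}\|_\infty\le\tau+C\tau^{-1/2}\|v_{u+\tau}\|_2\le C\tau .$$

Thus $|X_0|$ and each increment $|X_{u+\tau}-X_u|$ are at most $C\tau$. Also $|X-X_u|\le2\tau$ once $u\ge\log(1/\tau)$. Azuma's inequality over $\lceil\tau^{-1}\log(1/\tau)\rceil$ increments proves the claim. ∎

### 3.4 The Effect of Adding a Vertex

Write $\langle\cdot\rangle_n$ for posterior expectation given $G_n$. Add a vertex $0$ with adjacency vector $b$, and put

$$F=\prod_{i=1}^n\Big(1+\frac{b_i-p}{1-p}K(\omega_0,\omega_i)\Big),\qquad Z=\Big\langle\int F\,d\omega_0\Big\rangle_n .$$

Let $\hat{\mathsf P}$, with expectation $\hat{\mathbf E}$, be the law under which $G_n\sim\mathsf P_n$ and $b$ is an independent Bernoulli$(p)$ vector. Then $Z=d\mathsf P_{n+1}/d\hat{\mathsf P}$, and

$$D_{n+1}-D_n=\hat{\mathbf E}[Z\log Z-Z+1].$$

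For a symmetric kernel $g$, define

$$U_n(g)=q(n-1)\,\mathbf E\langle g(\omega_1,\omega_2)\rangle_n^2 .$$

This is nondecreasing in $n$ by Jensen's inequality, and $\sqrt{U_n}$ is a seminorm. We put $\beta=nq$.

**Lemma 4.** *There is $c>0$ such that, with $\eta_n=M^{-c}(U_n(K^2)+1/M)$,*

$$\hat{\mathbf E}(Z-1)^2=\tfrac12\beta\,U_n(K^2)+O(\eta_n). \tag{6}$$

*Moreover, uniformly over $g=KAK$ with $A$ a symmetric contraction commuting with $K$,*

$$U_{n+1}(g)=\big(1+O(M^{-c})\big)\,\beta\,\big[q(\operatorname{tr}Kg)^2+U_n(Kg)\big]+O(\eta_n). \tag{7}$$

*Proof.* Let $\nu$ denote expectation over $G_n$, two conditionally independent posterior samples $(\omega_i)$ and $(\omega_i')$, and two fresh trajectories $\omega_0,\omega_0'$. Put

$$H_i=qK(\omega_0,\omega_i)K(\omega_0',\omega_i'),\quad S=\sum_iH_i,\quad V=\sum_iH_i^2,\quad\Pi=\prod_i(1+H_i).$$

Let $r$ be a bounded function of the $n+1$ trajectories, and let $r'$ be its value on the primed ones. Bayes's theorem gives $Z\langle r\rangle_{n+1}=\langle\int rF\,d\omega_0\rangle_n$. Squaring and averaging over $b$ yields

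$$\hat{\mathbf E}\big[Z^2\langle r\rangle_{n+1}^2\big]=\nu[rr'\Pi]. \tag{8}$$

One posterior sample has the same joint law with $G_n$ as the true trajectories. Lemma 3 therefore applies with $\psi_i=K(\omega_0',\omega_i')/B$, and shows that $|S|\le M^{-c}$ w.o.p. Since $|S|\le CB^2$ always, the norm $\|S\|_2$ in the variables $(\omega_0,\omega_0')$ is also at most $M^{-c}$ w.o.p.

We always have $V\le M^{-1+o(1)}$ and $0<\Pi\le e^{CB^2}$. Exceptional events consequently contribute only $O(e^{-M^c})$ to the $\nu$-expectations below. When $|S|\le1$,

$$\Pi=1+S+\tfrac12(S^2-V)+O\big(|S|^3+|S|V+M^{-2+o(1)}\big). \tag{9}$$

Integrating out $\omega_0$ and $\omega_0'$ gives $\nu S=0$ and $\nu(S^2-V)=\beta U_n(K^2)$. Equation (6) follows from (8) with $r=1$.

We also need a one-vertex estimate. Suppose that $\int\varphi\,d\omega=0$ and $|\varphi|\le2B^2$. By Cauchy–Schwarz, (8) and (9),

$$\mathbf E|\langle\varphi(\omega_0)\rangle_{n+1}|\le\nu[\varphi\varphi'(\Pi-1)]^{1/2}\le M^{-c}.$$

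Use this with $n-1$ in place of $n$ and with $\varphi(\omega)=(Kg)(\omega,\omega)-\operatorname{tr}Kg$. The bound on $\varphi$ holds because $\|K(\omega,\cdot)\|_2\le B$. We obtain

$$\mathbf E\langle(Kg)(\omega_1,\omega_1)\rangle_n^2=(\operatorname{tr}Kg)^2+O(M^{-c}). \tag{10}$$

Now put

$$\Gamma=q\sum_{i=1}^ng(\omega_0,\omega_i)g(\omega_0',\omega_i'),\qquad Y=q\sum_{i=1}^n\langle g(\omega_0,\omega_i)\rangle_{n+1}^2 .$$

Then $U_{n+1}(g)=\hat{\mathbf E}[ZY]$, while (8) gives $\hat{\mathbf E}[Z^2Y]=\nu[\Gamma\Pi]$.

The function $\Gamma$ is obtained from $S$ by applying $KA$ in each variable, so $|\Gamma|\le B^2\|S\|_2$. Thus $|\Gamma|\le M^{-c}$ w.o.p. under $\nu$. Further, $Y$ is the mean of $\Gamma$ over two posterior samples given $G_{n+1}$. Lemma 3 for $n+1$ vertices, with $\psi_0=0$, shows in the same way that $Y\le M^{-c}$ w.o.p. under $\mathsf P_{n+1}$.

Integration over the fresh trajectories gives $\nu\Gamma=0$ and

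$$\nu[\Gamma S]=\beta\big[q\,\mathbf E\langle(Kg)(\omega_1,\omega_1)\rangle_n^2+U_n(Kg)\big].$$

The remainder in $\nu[\Gamma\Pi]$ is $O(\nu[|\Gamma|(S^2+V)])+O(e^{-M^c})=O(\eta_n)$. With (10), this proves

$$\hat{\mathbf E}[Z^2Y]=\beta\big[q(\operatorname{tr}Kg)^2+U_n(Kg)\big]+O(\eta_n).$$

It remains to remove one factor of $Z$. If $|Z-1|>\epsilon$ and $0<\epsilon<1$, then $Z\le2|Z-1|/\epsilon$. Hence

$$\big|\hat{\mathbf E}[YZ(Z-1)]\big|\le\epsilon\,U_{n+1}(g)+\frac{2M^{-c}}{\epsilon}\,\hat{\mathbf E}(Z-1)^2+\mathbf E_{\mathsf P_{n+1}}\big[Y|Z-1|;\,Y>M^{-c}\big].$$

The last term is $O(e^{-M^c})$ by Cauchy–Schwarz, because $Y\le CB^4$ and

$$\hat{\mathbf E}Z^3\le\big(pB^3+(1-p)^{-2}\big)^n\le e^{CB^3}.$$

Taking $\epsilon=M^{-c/2}$ and using (6) proves (7), with a smaller $c$. ∎

**Iterating the recursion.** Let $A$ be an orthogonal projection commuting with $K$. Suppose that $k=\|KA\|$ satisfies $\beta k^2\le1-\zeta$ for a fixed $\zeta>0$. Apply (7) to $K^jA/k^{j-2}$ for $j\ge2$, and use $U_n\le U_{n+1}$. This gives

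$$U_n(K^jA)\le\big(1+O(M^{-c})\big)\beta\big[q(\operatorname{tr}K^{j+1}A)^2+U_n(K^{j+1}A)\big]+Ck^{2j-4}\eta_n .$$

We have $|\operatorname{tr}K^{j+1}A|\le Ck^{j-2}$ and $U_n(K^jA)\le CB^4k^{2j-4}$. The iteration in $j$ therefore converges geometrically, and

$$U_n(K^2A)\le q\sum_{j\ge3}\beta^{j-2}(\operatorname{tr}K^jA)^2+O(\eta_n). \tag{11}$$

**The upper bound in (a).** Suppose that $qN_c\ge\kappa^{-2}+3\epsilon$ along a subsequence, allowing $N_c=\infty$. Since $\operatorname{tr}|K|^3=O(1)$, only boundedly many eigenvalues $k_\alpha$ of $K$ exceed any given positive level in absolute value. So there are a fixed $\zeta>0$ and an interval of length $\zeta$ within $[\kappa^{-2}+\epsilon,\kappa^{-2}+2\epsilon]$ on which $|\beta k_\alpha^2-1|\ge\zeta$ for every $\alpha$.

On this interval, call $\alpha$ *unstable* if $\beta k_\alpha^2>1$. The number of unstable indices is bounded and nonzero. Let $A_\alpha$ be their rank-one projections, and put $u_n=\sum_\alpha U_n(K^2A_\alpha)$.

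Applying (11) to $A=I-\sum_\alpha A_\alpha$ and using the seminorm property gives $U_n(K^2)\le C(u_n+1/M+\eta_n)$. Hence $\eta_n\le CM^{-c}(u_n+1/M)$. Summing (7) over the unstable indices now gives

$$u_{n+1}\ge(1+\zeta/2)\,u_n+c/M .$$

This holds for at least $cM$ consecutive values of $n$, which contradicts $u_n\le CB^4$. Thus $\limsup d_c\le\kappa^{-2}$.

### 3.5 Constructing the Reference Model

Assume the hypothesis of (b). Then $d\kappa^2<1$, and Lemma 4 applies for all $n\le N$. Equation (11) with $A=I$ gives $U_n(K^2)=O(1/M)$. By (6),

$$\hat{\mathbf E}(Z-1)^2\le\frac q2\sum_{j\ge3}\beta^{j-1}(\delta_j^M)^2+o(1/M)=\sum_{j=3}^Rm_j(n)(\delta_j^M)^2+o(1/M). \tag{12}$$

Here $m_j(n)=\frac12n(n-1)\cdots(n-j+2)\,p^j$. The last equality follows from the geometric bound $|\delta_j^M|\le C\|K\|^{j-3}$, and the errors are uniform in $n\le N$.

For $j\le R$, let $E_j$ be the event that the shortest cycle through the new vertex has length $j$. A given $j$-cycle through that vertex has probability $p^j(1+\delta_j^M)$ under $\mathsf P_{n+1}$. Under $\hat{\mathsf P}$ it has probability $p^j$, because its other edges form a path.

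Two distinct intersecting cycles of length at most $R$ form a graph with more edges than vertices. There are $R^{O(R)}=M^{o(1)}$ types of such pairs, and any given $e$ edges are present with probability at most $(pB)^e$ under either law. The expected number of such pairs is thus $M^{-1+o(1)}$, and the expected number containing a given vertex is $M^{-2+o(1)}$. It follows that

$$\mathsf P_{n+1}(E_j)=m_j(n)(1+\delta_j^M)+O(M^{-3/2}),\qquad\hat{\mathsf P}(E_j)=m_j(n)+O(M^{-3/2}), \tag{13}$$

$$\mathbf E_{\mathsf P_N}t_j=\mu_j(1+\delta_j^M)+O(M^{-1/2}),\qquad \mu_j:=\sum_{n<N}m_j(n)=\frac{N(N-1)\cdots(N-j+1)}{2j}\,p^j. \tag{14}$$

Let $Z^*=1+\sum_{j=3}^R\delta_j\mathbf 1_{E_j}$. Expanding the square and using (12) and (13) gives

$$\hat{\mathbf E}(Z-Z^*)^2\le\sum_{j=3}^Rm_j(n)(\delta_j^M-\delta_j)^2+o(1/M)=o(1/M),$$

where the last step is dominated convergence. Since $\log x\le x-1$ and $Z^*\ge1$,

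$$Z\log Z-Z+1\le(Z-Z^*)^2+Z\log Z^*-(Z^*-1).$$

Take expectations, apply (13), and sum over $n<N$. The result is

$$D_N\le\sum_{j=3}^R\mu_j\big[(1+\delta_j^M)\theta_j-\delta_j\big]+o(1). \tag{15}$$

The cycles counted by $t_3,\dots,t_R$ are pairwise edge-disjoint. So $\exp(\sum_j\theta_jt_j)$ is at most the sum, over all edge-disjoint families of cycles of length at most $R$ in the graph, of the product of their weights $\delta_j$. Consequently

$$\log\mathbf E_{\mathsf Q}\exp\Big(\sum_j\theta_jt_j\Big)\le\sum_{j=3}^R\mu_j\delta_j .$$

Combining this with (14) and (15), we find

$$\operatorname{KL}(\mathsf P_N\,\|\,\mathsf C_N)=D_N-\sum_j\theta_j\mathbf E_{\mathsf P}t_j+\log\mathbf E_{\mathsf Q}e^{\sum_j\theta_jt_j}\le o(1).$$

Pinsker's inequality and Lemma 1(iii) prove (b).

### 3.6 Locating the Critical Mean Degree

It remains to prove the lower bound in (a). For a probability density $f$ relative to a uniform measure, write $\operatorname{Ent}f$ for the uniform average of $f\log f$. We use two known inequalities.

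The first concerns the Dirichlet form $\mathcal E$ of the walk. For $v>0$, $r\ge1$ and $f=v^r/\pi(v^r)$,

$$\frac{\mathcal E(v^{r-1},v)}{\pi(v^r)}\ge\frac{4(r-1)}{r^2}\,\mathcal E(\sqrt f,\sqrt f)\ge\frac{2\lambda(r-1)}{r^2}\operatorname{Ent}f. \tag{16}$$

The first step is the Stroock–Varopoulos inequality (see Diaconis and Saloff-Coste 1996). The second says that the logarithmic Sobolev constant is half the spectral gap. Chen and Sheu (2003) proved this for even cycles. Folding a cycle of length $2M_i$ gives the path of length $M_i$ with the same gap, and tensorization gives the grid.

The second is the Lebedev–Milin inequality (see Osgood, Phillips and Sarnak 1988). For cosine polynomials it states that

$$\log\int_0^1\exp\Big(\sum_{k\ge1}b_k\sqrt2\cos\pi kx\Big)dx\le\frac12\sum_{k\ge1} kb_k^2 .$$

By the variational formula for entropy, the orthonormal cosine coefficients of a density $f$ on $[0,1]$ therefore satisfy

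$$\sum_{k\ge1}c_k^2/k\le2\operatorname{Ent}f. \tag{17}$$

Let $\mathcal I$ be the set of indices in (4) with $\kappa_\alpha\ge M^{-1/20}$. Since $\operatorname{tr}K_0^2\le B^2$, we have $|\mathcal I|\le M^{1/10+o(1)}$.

**Lemma 5.** *Uniformly in $u\in\mathbb R^{\mathcal I}$,*

$$\log\int\exp\Big(\sum_{\alpha\in\mathcal I}u_\alpha\kappa_\alpha e_\alpha\Big)d\omega\le\tfrac12\big(\kappa\sigma+o(1)\big)|u|^2 .$$

*Proof. Step 1: space.* Let $\Xi$ be the set of modes that occur in $\mathcal I$. Since $\kappa(x)\le2/x$, they satisfy $|\xi|\le CM^{1/40}$. We claim that every density $f$ on the grid obeys

$$\sum_{\xi\in\Xi}\kappa(\lambda_\xi^M)\,\pi(f\phi_\xi)^2\le2\big(\sigma+o(1)\big)\operatorname{Ent}f. \tag{18}$$

Extend $f$ to a step function on the unit square. This preserves its entropy. Uniformly on $\Xi$, its cosine coefficients are $c_\xi=(1+o(1))\pi(f\phi_\xi)$, and $\lambda_\xi^M=(1+o(1))\lambda_\xi$.

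The mode $(1,0)$ has weight $\kappa\le\sigma$. For $\xi_1\ge2$, the mode $(\xi_1,0)$ has weight at most $(2+o(1))/(\lambda\xi_1^2)\le(\sigma+o(1))/\xi_1$. By (17), the modes with $\xi_2=0$ contribute at most $2(\sigma+o(1))$ times the entropy of the first marginal.

In the planar case, let $c_k(x_1)$ be the $k$th cosine coefficient of the conditional density of $x_2$. Jensen's inequality gives $c_{(\xi_1,k)}^2\le2\,\mathbf E_fc_k(x_1)^2$, and the factor $2$ can be dropped when $\xi_1=0$. For $k\ge1$, therefore,

$$\sum_{\xi_1\ge0}\frac{2c_{(\xi_1,k)}^2}{\lambda_{(\xi_1,k)}}\le\frac2\lambda\sum_{\xi_1\in\mathbb Z}\frac{\mathbf E_fc_k(x_1)^2}{\xi_1^2+a^2k^2}=\frac{2\pi\coth(\pi ak)}{\lambda ak}\,\mathbf E_fc_k(x_1)^2\le\frac\sigma k\,\mathbf E_fc_k(x_1)^2 .$$

Sum over $k$ and apply (17) to the conditional densities. The chain rule for entropy gives (18).

*Step 2: time.* For bounded $g$ that is continuous in $t$, we show that

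$$\log\mathbf E\exp\int_0^\infty e^{-t}g_t(\omega(t))\,dt\le\int_0^\infty e^{-t}\sup_f\Big[\pi(fg_t)-\frac{\operatorname{Ent}f}\kappa\Big]dt. \tag{19}$$

This is a many-time form of hypercontractivity, obtained by the differentiation argument of Gross (1975). Chen, Dafnis and Paouris (2015) give a Gaussian counterpart.

Let $y>0$ be the leading eigenfunction of $T_\lambda$. Write $\kappa y=y_-+y_+$, where $y_-(t)$ and $y_+(t)$ are the parts of the integral $(T_\lambda y)(t)$ over $s<t$ and $s>t$. Then $y_\mp'=\mp\lambda y_\mp\pm e^{-t}y$. Thus $r=1+y_-/y_+$ satisfies

$$r(0)=1,\qquad r\ge1,\qquad r'+2\lambda(r-1)=e^{-t}r^2/\kappa .$$

For finite $t_*$, let $v_t(x)=\mathbf E[\exp\int_t^{t_*}e^{-s}g_s(\omega(s))\,ds\mid\omega(t)=x]$. Then $-\partial_tv=\Omega v+e^{-t}g_tv$. With $f=v^r/\pi(v^r)$, inequality (16) gives

$$\frac d{dt}\log\|v_t\|_{r(t)}=\frac{r'}{r^2}\operatorname{Ent}f+\frac{\mathcal E(v^{r-1},v)}{\pi(v^r)}-e^{-t}\pi(fg_t)\ge e^{-t}\Big[\frac{\operatorname{Ent}f}\kappa-\pi(fg_t)\Big].$$

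Integrating from $0$ to $t_*$ and letting $t_*\to\infty$ proves (19).

*Step 3.* By (4), the exponent in the lemma has the form in (19), with

$$g_t=\sum_{\xi\in\Xi}\hat g_\xi(t)\phi_\xi,\qquad\hat g_\xi=\sum_{\alpha\text{ of mode }\xi}u_\alpha\kappa_\alpha^{1/2}y_\alpha .$$

By (18), the supremum in (19) is at most $\frac12(\kappa\sigma+o(1))\sum_\xi\hat g_\xi(t)^2/\kappa(\lambda_\xi^M)$. Finally,

$$\int_0^\infty e^{-t}\hat g_\xi(t)^2dt=\sum_{\alpha\text{ of mode }\xi}\kappa_\alpha u_\alpha^2\le\kappa(\lambda_\xi^M)\sum_{\alpha\text{ of mode }\xi}u_\alpha^2 .$$

Summing over $\xi$ proves the lemma. ∎

Now fix $\beta>0$ with $\beta\kappa\sigma<1$, and let $n=\lfloor\beta/q\rfloor$. We will show that $D_n\le M^{1-\gamma}$. This implies $d_c>\beta$ for large $M$, and so completes the proof of (a).

**Removing the small eigenvalues.** Let $K^\circ$ be the part of (4) indexed by $\mathcal I$, and put $\tilde K=K-K^\circ$. Then $\|\tilde K\|\le2M^{-1/20}$ and $\|\tilde K(\omega,\cdot)\|_2\le2B$. Conditioning additionally on $\omega_2,\dots,\omega_n$ gives

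$$\mathbf E|\langle\tilde K(\omega_1,\omega_2)\rangle_n|\le\mathbf E\Big|\int\tilde K(\omega,\omega_2)F(\omega)\,d\omega\Big| .$$

Here $F$ is the product of Section 3.4 for vertex $1$. On the right, its adjacency vector is Bernoulli$(p)$ and independent of the trajectories.

Deleting from $F$ the factor for the pair $\{1,2\}$ costs $O(pB^2)$. The remaining product $\tilde F$ is independent of $\omega_2$, and

$$\mathbf E\int\tilde F^{6/5}d\omega\le(1+pB^{1/5})^n=M^{o(1)}.$$

Split $\tilde F$ at the level $M^{1/40}$. The bounded part contributes at most $\|\tilde K\|M^{1/40}$. The rest contributes at most $2BM^{-1/200+o(1)}$. Since $x^2\le y^2+2|x||x-y|$ and $|K|\le B$, we conclude that

$$\mathbf E\langle K(\omega_1,\omega_2)\rangle_n^2\le\mathbf E\langle K^\circ(\omega_1,\omega_2)\rangle_n^2+M^{-1/200+o(1)}. \tag{20}$$

**Comparing two posterior samples.** Let $L(G,\boldsymbol\omega)$ be the likelihood ratio against $\mathsf Q_n$ given all the trajectories. Then

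$$\Theta(\boldsymbol\omega,\boldsymbol\omega'):=\mathbf E_{\mathsf Q}\big[L(G,\boldsymbol\omega)L(G,\boldsymbol\omega')\big]=\prod_{i<j}\big(1+qK(\omega_i,\omega_j)K(\omega_i',\omega_j')\big).$$

Let $\mathbf E_0$ denote expectation over two independent prior samples. Relative to $\mathsf Q_n$ and this product prior, the graph and two posterior samples have density $L(G,\boldsymbol\omega)L(G,\boldsymbol\omega')/L_n(G)$. Thus $\nu[L_ne^\Psi/\Theta]=\mathbf E_0e^\Psi$ for any bounded $\Psi(\boldsymbol\omega,\boldsymbol\omega')$. By Jensen's inequality,

$$D_n\le\nu\log\Theta-\nu\Psi+\log\mathbf E_0e^\Psi. \tag{21}$$

For $\alpha,\alpha'\in\mathcal I$, put $O_{\alpha\alpha'}=\sum_ie_\alpha(\omega_i)e_{\alpha'}(\omega_i')$. Use $\log(1+x)\le x$ and (20), and add the nonnegative diagonal terms $i=j$. This gives

$$\nu\log\Theta\le\frac q2\,\nu\sum_{\alpha,\alpha'}\kappa_\alpha\kappa_{\alpha'}O_{\alpha\alpha'}^2+M^{1-1/200+o(1)}\le\frac q2\,\nu\sum_{\alpha,\alpha'}\kappa_\alpha^2O_{\alpha\alpha'}^2+M^{1-1/200+o(1)} .$$

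The second step uses $2\kappa_\alpha\kappa_{\alpha'}\le\kappa_\alpha^2+\kappa_{\alpha'}^2$ and the symmetry between the two samples.

Let $\mathcal G$ be the event that the Gram matrix $\big(\sum_ie_\alpha(\omega_i')e_{\alpha'}(\omega_i')\big)_{\alpha,\alpha'\in\mathcal I}$ has norm at most $n+|\mathcal I|M^{2/3}=(1+o(1))n$. The $\omega'_i$ are marginally independent and $|e_\alpha|\le2M^{1/40}$, so Hoeffding's inequality shows that $\mathcal G$ holds w.o.p. Choose

$$\Psi=\frac q2\,\mathbf 1_{\mathcal G}\sum_{\alpha,\alpha'}\kappa_\alpha^2O_{\alpha\alpha'}^2 .$$

Then $\nu\log\Theta-\nu\Psi\le M^{1-1/200+o(1)}$.

To bound the last term in (21), fix $\boldsymbol\omega'$ in $\mathcal G$ and introduce independent standard Gaussians $z_{\alpha\alpha'}$. We have

$$e^\Psi=\mathbf E_z\exp\Big(\sum_i\sum_\alpha u_{i\alpha}\kappa_\alpha e_\alpha(\omega_i)\Big),\qquad u_{i\alpha}=\sqrt q\sum_{\alpha'}z_{\alpha\alpha'}e_{\alpha'}(\omega_i').$$

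On $\mathcal G$, $\sum_i|u_i|^2\le(\beta+o(1))|z|^2$. Applying Lemma 5 to each of the independent trajectories $\omega_i$ gives

$$\mathbf E_0e^\Psi\le1+\mathbf E_z\exp\Big(\tfrac12\big(\beta\kappa\sigma+o(1)\big)|z|^2\Big)\le e^{C|\mathcal I|^2},$$

because $\beta\kappa\sigma<1$. Since $|\mathcal I|^2\le M^{1/5+o(1)}$, inequality (21) yields $D_n\le M^{1-1/200+o(1)}\le M^{1-\gamma}$. This completes the proof of the theorem. ∎

## 4 Discussion

### 4.1 Time Scales and Mean Degree

The theorem quantifies the spatial approximation proposed by Butts (2019). For fixed $d$ and large $\lambda$, part (b) applies, and (15) gives

$$\limsup D_N\le\sum_{j\ge3}\frac{d^j\delta_j^2}{2j}=O(\lambda^{-4}).$$

The Krivitsky model is then accurate to $O(\lambda^{-2})$ in total variation, in the limit of large habitats.

Speed alone does not decide whether a local model exists. At every fixed $\lambda$, raising the population density eventually makes all local ERGMs fail. For large $d$, the mixing rate needed to avoid this is of order $\sqrt d$ times the tie loss rate.

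This failure is not visible in the neighborhood of a typical vertex, whose law agrees asymptotically with the Bernoulli law on both sides of the transition (Section 3.2). Agreement in degree or shared partner distributions is therefore no evidence that the hidden dynamics have been absorbed into the model. Note also that the expected number of cycles of each length stays bounded. Model (2) describes dependence, but it does not produce a nonvanishing clustering coefficient.

### 4.2 Other Geometries

When $\sigma>\kappa$, as for the square, we have proved a sharp transition and bounded its location. We have not determined that location, nor shown that $d_c(M)$ converges. For the square, the ratio of the two bounds tends to $\pi\coth\pi\approx3.15$ as $\lambda\to\infty$.

In a $k$-dimensional box, the series defining $\delta_3$ converges exactly when $k\le3$. Model (2) therefore has no finite triangle parameter in four or more dimensions. It is well defined in three dimensions, but our proof uses the polylogarithmic bound on $w$, which is not available there. That case remains open.

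## 5 Conclusion

In linear and rectangular habitats with a fixed mixing rate, the equilibrium of the spatial contact formation process has two regimes. Below a critical mean degree it is asymptotically an ERGM with the Krivitsky reference measure and cycle terms, whose coefficients depend only on the habitat's shape and the ratio of time scales. Above that degree, no local ERGM of the form (1) approximates it. For linear and sufficiently elongated habitats with $\lambda\ge4$, the boundary between the regimes is given exactly by a Bessel zero.
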